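# THE WORST-CASE CONVERGENCE EXPONENT OF DIAGONAL QUADRATIC APPROXIMATION ON ARBITRARILY LARGE SCENARIO TREES

Claude

*Autonomous unpublished manuscript*

The diagonal quadratic approximation method minimizes the augmented Lagrangian of a $T$-stage stochastic program by solving one subproblem per scenario. We bound the number of iterations that it needs, for fixed multipliers, to pass its stopping test with tolerance $\epsilon$ in every scenario. The costs are convex and continuous, the scenario feasible sets are convex and compact with diameter at most $D$, and the step-size is a constant in $(0,1)$. The bound does not depend on the number of scenarios, the shape of the tree, the dimension, the costs or the penalty parameter. As $D/\epsilon\to\infty$, the worst case is $\Theta(D/\epsilon)$ for two stages and $(D/\epsilon)^{p+o(1)}$, with $p=\frac43(\frac65)^{T-2}$, for every fixed $T\ge3$. The lower bounds hold already for linear programs.

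---

Splitting a stochastic program into its scenarios makes each iteration cheap, but the gain may be lost if the number of iterations grows with the number of pieces. Mulvey and Ruszczyński (1995) raised this concern when they developed the diagonal quadratic approximation (DQA) method. Their main theorem treats linear programs with bounded feasible sets, fixed multipliers and a step-size $0<\alpha<\frac12$. It states that accumulation points minimize the augmented Lagrangian and that the residual of every scenario tends to zero. No rate is given.

The method stops only when the residual is small in all $S$ scenarios at once. Standard estimates control the Euclidean norm of the whole residual and so contain a factor $\sqrt S$. Normalizing by this factor bounds the mean square residual, but does not tell us when the method stops.

We show that $S$ can be removed. For every $0<\alpha<1$, and for convex problems whose scenario sets have diameter at most $D$, the largest residual after $m$ iterations is at most $Dm^{-\gamma_T+o(1)}$, where

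$$\gamma_2=1,\qquad \gamma_T=\frac34\Big(\frac56\Big)^{T-2}\quad\text{for }T\ge3. \tag{1}$$

The term $o(1)$ depends only on $m$, $\alpha$ and $T$. We also show that no larger exponent is valid over all trees. The worst-case iteration count is therefore a power of $D/\epsilon$, up to subpolynomial factors, with exponents $1$, $1.6$, $1.92$ and $2.304$ for two, three, four and five stages.

Section 1 describes the method and reviews earlier work. Section 2 derives three estimates for its iterates. Section 3 shows how distant parts of the tree can be frozen at little cost, and Section 4 uses this to prove the rate. Section 5 constructs linear programs that match it.

## 1. THE MODEL AND THE METHOD

Let $T\ge2$ and $d=T-1$. Scenario $i\in\{1,\dots,S\}$ has decisions $x_i=(x_i(1),\dots,x_i(T))$. Scenarios that cannot be distinguished at stage $t\le d$ form a *bundle*, and we number the scenarios so that bundles are intervals. Stage 1 has a single bundle. The stage-$(t+1)$ bundles contained in a stage-$t$ bundle are its *children*.

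The *sibling* $\nu(i,t)$ is the cyclic successor of $i$ in its stage-$t$ bundle. Each triple $(i,j,t)$ with $j=\nu(i,t)$ and $t\le d$ is called a *link*. The link from the last scenario of a bundle to the first is its *closing link*.

For fixed multipliers and a penalty $r>0$, the augmented Lagrangian problem is

$$\text{minimize}\quad\sum_{i=1}^S g_i(x_i)+\frac r2\sum_{(i,j,t)}|x_i(t)-x_j(t)|^2\quad\text{subject to }x_i\in X_i,\ i=1,\dots,S. \tag{2}$$

We assume that $X_i$ is nonempty, convex and compact, and that $g_i$ is convex and continuous on $X_i$. Probabilities and multiplier terms are included in $g_i$. The projection $Y_i$ of $X_i$ on stages $1,\dots,d$ is assumed to have diameter at most $D$, and we put $Y=\prod_iY_i$. Euclidean norms are written $|\cdot|$ within one scenario and $\|\cdot\|$ over all scenarios.

**Algorithm 1 (DQA)**

*STEP 1.* Choose $\tilde x_i^0\in X_i$ for all $i$ and put $m=0$.

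*STEP 2.* For each $i$ find a minimizer $x_i^m$ over $X_i$ of

$$g_i(x_i)+\frac r2\sum_{t=1}^d\Big\{|x_i(t)-\tilde x^m_{\nu(i,t)}(t)|^2+|x_i(t)-\tilde x^m_{\nu^{-1}(i,t)}(t)|^2\Big\}.$$

*STEP 3.* Terminate if $|x_i^m(t)-\tilde x_i^m(t)|\le\epsilon$ for all $i$ and all $t\le d$. If not, put $\tilde x^{m+1}=\tilde x^m+\alpha(x^m-\tilde x^m)$ and repeat Step 2 with $m+1$.

In the analysis we let the iteration run forever. Denote by $z^m$ and $u^m$ the parts of $\tilde x^m$ and $x^m$ that belong to stages $1,\dots,d$. Define

$$(Wz)_i(t)=\tfrac12\big(z_{\nu(i,t)}(t)+z_{\nu^{-1}(i,t)}(t)\big),\qquad L=I-W.$$

Let $f_i(y)$ be the minimum of $g_i/(2r)$ over the points of $X_i$ with projection $y$. This is a closed convex function with domain $Y_i$. If $P_i$ is its proximal map and $P=(P_1,\dots,P_S)$, the algorithm becomes

$$u^m=P(Wz^m),\qquad v^m=u^m-z^m,\qquad z^{m+1}=z^m+\alpha v^m. \tag{3}$$

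We write $V(z)=P(Wz)-z$ and study the largest residual

$$\rho_m=\max_i|v_i^m|\le D.$$

The algorithm stops no later than the first $m$ with $\rho_m\le\epsilon$. Its test also certifies optimality in every scenario. Indeed, with $f=\sum_if_i$ we have $-Lu^m-Wv^m\in\partial f(u^m)$. At termination, therefore, $x^m$ solves (2) exactly after a linear cost perturbation of norm at most $2r\epsilon$ in each scenario and stage.

Earlier rates are of two kinds. Those of the first kind rest on growth conditions. Ruszczyński (1995) proves linear convergence of DQA under quadratic growth, and Tappenden, Richtárik and Büke (2015) obtain better constants for a closely related method under strong convexity. These rates depend on the growth constant of the problem. Other decomposition schemes are studied by Chatzipanagiotis, Dentcheva and Zavlanos (2015) and Luo et al. (2026), who prove global convergence, and by Zhang, Yang and Sun (2026), who also give local linear rates.

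Rates of the second kind come from the theory of nonexpansive maps. For a nonexpansive self-map of a convex set of diameter $\Delta$ in any normed space, the averaged iteration has residual at most $\Delta/\sqrt{\pi\alpha(1-\alpha)m}$ (Baillon and Bruck 1996; Cominetti, Soto and Vaisman 2014). For $T=2$ the map $PW$ is nonexpansive in the norm $\max_i|z_i|$, which gives $\rho_m=O(D/\sqrt m)$. For $T\ge3$ this argument fails, because a scenario has different siblings at different stages. Euclidean estimates for proximal gradient methods, such as those of Davis and Yin (2016), have the order $D\sqrt S/m$; compare Lemma 2 below. We know of no earlier bound on $\rho_m$ that tends to zero uniformly in $S$ for $T\ge3$.

## 2. BASIC ESTIMATES

Throughout, $0<\alpha<1$. In Sections 2–4 the letters $C$ and $c$ denote positive constants that depend only on $\alpha$ and $T$ and may change from line to line. For positive weights $w_i$ let $\langle a,b\rangle_w=\sum_iw_i\langle a_i,b_i\rangle$, with norm $\|\cdot\|_w$. Collecting terms by links gives

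$$\langle La,b\rangle_w=\frac12\sum_{(i,j,t)}\langle a_i(t)-a_j(t),\,w_ib_i(t)-w_jb_j(t)\rangle. \tag{4}$$

The first two lemmas are discrete forms of the regularizing effect of convex gradient flows (Brezis 1973).

**Lemma 1.** *Let $n\ge1$, and suppose that $|\ln w_i-\ln w_j|\le n^{-1/2}$ for every link $(i,j,t)$. Then*

$$\sum_{k=0}^{n-1}\|v^k\|_w^2\le C\|v^0\|_w\max_{k\le n}\|z^k-z^0\|_w.$$

**Proof.** Denote the maximum by $\Delta$, so that $\|v^0\|_w\le\Delta/\alpha$. Put

$$Q(a,b)=\frac12\sum_{(i,j,t)}\min(w_i,w_j)\langle a_i(t)-a_j(t),\,b_i(t)-b_j(t)\rangle.$$

The hypothesis, (4) and the Cauchy–Schwarz inequality give

$$Q(b,b)\le2\|b\|_w^2,\qquad\|Wb\|_w\le C\|b\|_w,\qquad|\langle La,b\rangle_w-Q(a,b)|\le C\sqrt{Q(a,a)/n}\,\|b\|_w. \tag{5}$$

Since $Wz^0-u^0\in\partial f(u^0)$, the convex functions

$$h_i(\xi)=f_i(u_i^0+\xi)-f_i(u_i^0)-\langle(Wz^0-u^0)_i,\xi\rangle$$

are nonnegative and vanish at zero. Define

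$$\xi^k=u^k-u^0,\qquad\omega^0=0,\qquad p^k=\xi^k-\omega^k,\qquad\omega^{k+1}=\omega^k+\alpha p^k.$$

With $\beta_k=1-(1-\alpha)^k$, induction shows that

$$z^k-z^0=\omega^k+\beta_kv^0,\qquad v^k=p^k+(1-\alpha)^kv^0. \tag{6}$$

In particular, $\|\omega^k\|_w\le C\Delta$ for $k\le n$. The vector

$$s^k=W(z^k-z^0)-\xi^k=-L\omega^k-p^k+\beta_kWv^0$$

satisfies $s_i^k\in\partial h_i(\xi_i^k)$. By convexity,

$$h_i(\omega_i^{k+1})-h_i(\omega_i^k)\le\alpha[h_i(\xi_i^k)-h_i(\omega_i^k)]\le\alpha\langle s_i^k,p_i^k\rangle.$$

Let $B_k=\sum_iw_ih_i(\omega_i^k)+\frac12Q(\omega^k,\omega^k)$. Then $B_0=0$, $B_k\ge0$, and (5) yields

$$B_{k+1}-B_k\le-\alpha(1-\alpha)\|p^k\|_w^2+C\sqrt{B_k/n}\,\|p^k\|_w+\beta_k\langle Wv^0,\omega^{k+1}-\omega^k\rangle_w.$$

We apply Young's inequality to the middle term. We sum the last term by parts, using that $\beta_k$ increases within $[0,1]$. For $l\le n$ this gives

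$$B_l+c\sum_{k<l}\|p^k\|_w^2\le\frac Cn\sum_{k<l}B_k+C\|v^0\|_w\Delta.$$

By Gronwall's inequality the right side is at most $C\|v^0\|_w\Delta$. The assertion now follows from (6). ∎

**Lemma 2.** *For every $n\ge1$ and every point $y$,*

$$\|v^n\|\le\frac Cn\max_{k\le n}\|z^k-z^0\|\le C\Big(\|V(y)\|+\frac{\|z^0-y\|}{n}\Big).$$

**Proof.** The map $z\mapsto z+\alpha V(z)$ is nonexpansive, so $\|v^k\|$ is nonincreasing. Let $\Delta$ be the displayed maximum and let $a=\max_{1\le l\le n}l\|v^l\|$. For $2\le l\le n$, apply Lemma 1 with unit weights to the iterations from $q=\lfloor l/2\rfloor$ to $l$. We obtain

$$(l-q)\|v^l\|^2\le C\|v^q\|\Delta\le Ca\Delta/l.$$

Also $\|v^1\|\le\Delta/\alpha$. Hence $a^2\le Ca\Delta$, which proves the first inequality.

If $y^k$ are the iterates started at $y$, then $\|z^k-y^k\|\le\|z^0-y\|$ and $\|y^k-y\|\le k\|V(y)\|$. Thus $\Delta\le2\|z^0-y\|+n\|V(y)\|$. ∎

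The next lemma compares the iteration with a sequence that follows it on only part of the tree. The use of weights for this purpose is borrowed from heat kernel theory (see Davies 1992).

**Lemma 3.** *Let $z,y,y^+\in Y$ and $z^+=z+\alpha V(z)$. Suppose that $y_i^+=y_i+\alpha V_i(y)$ for all $i$ in a set $\Omega$. Then $e=z-y$ and $e^+=z^+-y^+$ satisfy, for all positive weights,*

$$\begin{aligned}\|e^+\|_w^2\le{}&\|e\|_w^2+CD^2\sum_{i\notin\Omega}w_i-c\sum_{(i,j,t)}(w_i+w_j)|e_i(t)-e_j(t)|^2\\&+C\sum_{(i,j,t)}\frac{(w_i-w_j)^2}{w_i+w_j}\big(|e_i(t)|^2+|e_j(t)|^2\big).\end{aligned}\tag{7}$$

**Proof.** Put $p=P(Wz)-P(Wy)$. Proximal maps are firmly nonexpansive, so $|p_i|^2\le|(We)_i|^2-|(We)_i-p_i|^2$. For $i\in\Omega$ it follows that

$$\begin{aligned}|e_i^+|^2&=(1-\alpha)|e_i|^2+\alpha|p_i|^2-\alpha(1-\alpha)|e_i-p_i|^2\\&\le(1-\alpha)|e_i|^2+\alpha|(We)_i|^2-\tfrac12\alpha(1-\alpha)|(Le)_i|^2\\&=|e_i|^2-2\alpha\langle e_i,(Le)_i\rangle+\tfrac12\alpha(1+\alpha)|(Le)_i|^2.\end{aligned}$$

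For $i\notin\Omega$ the final bound holds after adding $CD^2$.

We multiply by $w_i$ and sum, using (4) and bounding $|(Le)_i(t)|^2$ by the average of the squared differences on the two links at $(i,t)$. A link with $a=e_i(t)$ and $b=e_j(t)$ then contributes

$$-\tfrac14\alpha(1-\alpha)(w_i+w_j)|a-b|^2-\tfrac12\alpha(w_i-w_j)\langle a-b,a+b\rangle.$$

Young's inequality gives (7). ∎

## 3. LOCALIZATION ON THE SCENARIO TREE

In this section $T\ge3$. Fix a scenario $i_0$ and an iteration number $m$ that exceeds a sufficiently large constant. Set

$$n=\lceil\sqrt m\,\rceil,\qquad\delta=m^{-\gamma_T},\qquad R_t=m^{\frac14(5/6)^{d-1-t}}\quad(1\le t<d).$$

Since $R_1^{-5}=\delta^2$ and $R_t^6=R_{t+1}^5$, we have

$$R_1\cdots R_t=\delta^2R_t^6,\qquad R_t\le R_{d-1}=m^{1/4}. \tag{8}$$

We now define a measure of remoteness from $i_0$. For $t<d$, group the children of each stage-$t$ bundle from left to right into *cells*, closing a cell as soon as it holds at least $n$ scenarios. The last cell may be smaller. A pair $(i,i+1)$ that separates two cells of the same stage-$t$ bundle is a *$t$-cut*.

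In each such bundle, mark the first cell, the last cell, and the cell containing $i_0$ if there is one. Let $\psi_t(i)$ be $1/R_t$ times the distance, counted in cells, from the cell of $i$ to the nearest marked cell of its bundle.

In each stage-$d$ bundle, mark the first scenario, the last scenario, and $i_0$ if it belongs to the bundle. Let $\psi_d(i)$ be $1/n$ times the distance from $i$ to the nearest marked scenario of its bundle. Finally, put

$$\psi=\psi_1+\dots+\psi_d,\qquad\Omega(A)=\{i:\psi(i)\le A\}.$$

**Lemma 4.** *The following assertions hold.*

*i. We have $\psi(i_0)=0$, and $\psi$ takes equal values at the ends of every closing link. The difference $|\psi(i+1)-\psi(i)|$ is at most $1/R_t$ at a $t$-cut and at most $1/n$ at a pair that is not a cut.*

*ii. For each $t$, distinct $t$-cuts are at least $n$ scenarios apart.*

*iii. For $A\ge1$, the set $\Omega(A)$ has at most $CA^d\delta^2m^2$ elements, and it contains the left ends of at most $CA^d\delta^2R_t^6$ of the $t$-cuts.*

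**Proof.** Clearly $\psi(i_0)=0$. On a stage-$t$ bundle the functions $\psi_s$ with $s<t$ are constant, while those with $s\ge t$ vanish at both ends. This settles the closing links. It also shows that if $t\le d$ is the last stage at which $i$ and $i+1$ share a bundle, then only $\psi_t$ can differ between them. Assertion i follows. Assertion ii holds because the cell to the left of a cut has at least $n$ scenarios.

Call a bundle *long* if it has at least $n$ scenarios. A bundle that is not long contains no cuts and no long bundles. In a long stage-$t$ bundle with $t<d$, at most $9AR_t$ cells meet $\Omega(A)$. Each cell has at most one long child and fewer than $2n$ scenarios in its other children.

By induction, at most $(9A)^tR_1\cdots R_t$ cells of long stage-$t$ bundles meet $\Omega(A)$. The same number bounds the $t$-cuts in question and the long stage-$(t+1)$ bundles that meet $\Omega(A)$. Each stage-$d$ bundle has at most $9An$ scenarios in $\Omega(A)$. Therefore $\Omega(A)$ has at most $CA^dnR_1\cdots R_{d-1}$ elements, and (8) gives iii. ∎

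Let $\ell=(\ln m)^2$, and write $\|\cdot\|_\Omega$ for the Euclidean norm restricted to the scenarios in $\Omega$.

**Lemma 5.** *Let $A\ge1$ and $1\le\tau\le m$. Let $z^k\in Y$ satisfy (3). Suppose that $y^k\in Y$ and that*

$$y_i^0=z_i^0,\qquad y_i^{k+1}=y_i^k+\alpha V_i(y^k)\qquad\text{for }i\in\Omega(A+\ell),\ k<\tau.$$

*Then $\|z^\tau-y^\tau\|_{\Omega(A)}\le CA^{d/2}D\delta\tau$.*

**Proof.** We use (7) with $e=e^k=z^k-y^k$ and $w_i=\exp(-\max\{\psi(i)-A,0\})$. Summing Lemma 4(iii) over layers of unit width gives

$$\sum_i\sqrt{w_i}\le CA^d\delta^2m^2,\qquad\sum_{t\text{-cuts }(i,i+1)}w_i\le CA^d\delta^2R_t^6. \tag{9}$$

The total weight outside $\Omega(A+\ell)$ is thus at most $CA^d\delta^2m^2\exp(-\ell/2)\le CA^d\delta^2$. In particular, $\|e^0\|_w^2\le CA^dD^2\delta^2$.

It remains to estimate the last sum in (7). By Lemma 4(i), the links that do not cross a cut contribute at most $C\|e\|_w^2/m$. The links across a $t$-cut $(i,i+1)$ contribute at most

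$$CR_t^{-2}w_i\sum_{s\le t}\big(|e_i(s)|^2+|e_{i+1}(s)|^2\big). \tag{10}$$

If $R_t^4<\tau$, we use $|e_j|\le D$ and (9). The sum of (10) over the $t$-cuts is then at most $CA^dD^2\delta^2R_t^4\le CA^dD^2\delta^2\tau$.

If $R_t^4\ge\tau$, let $\sigma=\lceil\eta R_t^2\rceil$, with $\eta\in(0,1)$ to be chosen. Since $\sigma\le n$, the interval $J=\{i+1-\sigma,\dots,i+1\}$ lies in one stage-$t$ bundle. For $h\in J$ and $s\le t$, the Cauchy–Schwarz inequality gives

$$|e_h(s)|^2\le\frac2\sigma\sum_{j\in J}|e_j(s)|^2+2\sigma\sum_{j,\,j+1\in J}|e_j(s)-e_{j+1}(s)|^2.$$

Every $(j,j+1,s)$ appearing here is a link. By Lemma 4(i) and (ii), the weights on $J$ differ by at most a constant factor, and for given $t$ each scenario lies in at most two such intervals. The sum of (10) over the $t$-cuts is consequently at most

$$\frac{C}{\eta R_t^4}\|e\|_w^2+C(\eta+R_t^{-2})\sum_{(i,j,s)}(w_i+w_j)|e_i(s)-e_j(s)|^2.$$

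For a small constant $\eta$ and large $m$, the second terms, summed over $t$, are absorbed by the negative term in (7). We arrive at

$$\|e^{k+1}\|_w^2\le(1+C/\tau)\|e^k\|_w^2+CA^dD^2\delta^2\tau.$$

After $\tau$ steps this gives the assertion, because $w_i=1$ on $\Omega(A)$. ∎

## 4. THE RATE OF CONVERGENCE

For $T\ge3$ we shall freeze more and more scenarios over shorter and shorter periods. This follows the pattern of the comparison method in parabolic regularity theory (Campanato 1966).

**Theorem 1.** *Under the assumptions of Section 1, let $0<\alpha<1$. There is a constant $C$, depending only on $\alpha$ and $T$, such that:*

*i. the sequences $z^m$ and $u^m$ converge to a common limit, and every accumulation point of $x^m$ solves (2);*

*ii. if $T=2$, then $\rho_m\le CD/m$ for all $m\ge1$;*

*iii. if $T\ge3$, then $\rho_m\le CD\,m^{-\gamma_T}\exp(C\sqrt{\ln m})$ for all $m\ge1$.*

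**Proof.** *Assertion i.* Lemma 2 gives $v^m\to0$. Any accumulation point $z^*$ of $z^m$ satisfies $V(z^*)=0$. Hence $\|z^m-z^*\|$ is nonincreasing, and both sequences tend to $z^*$. The equation $V(z^*)=0$ says that $z^*$ minimizes $f(z)+\frac12\langle z,Lz\rangle$.

By continuity, an accumulation point $x^*$ of $x^m$ solves the subproblems at $z^*$, so $g_i(x_i^*)=2rf_i(z_i^*)$. Thus $x^*$ solves (2).

*Assertion ii.* From (3),

$$v^{k+1}=(1-\alpha)v^k+u^{k+1}-u^k. \tag{11}$$

With indices taken modulo $S$, it follows that

$$|v_i^{k+1}|\le(1-\alpha)|v_i^k|+\tfrac\alpha2\big(|v_{i-1}^k|+|v_{i+1}^k|\big).$$

Consider the random walk on the integers with steps $0,1,-1$ of probabilities $1-\alpha,\alpha/2,\alpha/2$. Let $p_l$ be its distribution after $l$ steps. Fourier inversion gives $p_l(s)\le C/\sqrt l$. For $l\le n$ we also have

$$\sum_sp_l(s)\exp(|s|/\sqrt n)\le2\cosh^l(1/\sqrt n)\le C.$$

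Fix $i$ and $n\ge3$. Put $q=\lfloor n/3\rfloor$ and

$$w_j=\sum_{s\equiv j-i\ (\mathrm{mod}\ S)}\exp(-|s|/\sqrt n).$$

These weights sum to at most $C\sqrt n$, and their logarithms differ by at most $n^{-1/2}$ across a link. For $q\le k<2q$, the Cauchy–Schwarz inequality yields

$$|v_i^n|^2\le\Big(\sum_sp_{n-k}(s)|v_{i+s}^k|\Big)^2\le Cn^{-1/2}\|v^k\|_w^2.$$

We sum over $k$ and apply Lemma 1, starting at iteration $q$. The result is $q|v_i^n|^2\le CD\rho_q$. Hence $(n\rho_n)^2\le CD\,q\rho_q$. Since $\rho_1,\rho_2\le D$, we conclude that $\max_{n\le m}n\rho_n\le CD$.

*Assertion iii.* As $\rho_m\le D$, we may assume that $m$ is large. Fix $i_0$ and use the notation of Section 3. Put

$$K=\lceil\exp\sqrt{\ln m}\,\rceil,\qquad J=\lfloor\ln m/\ln K\rfloor.$$

Divide the first $m$ iterations into phases of lengths

$$\tau_j=K^{J-j}\quad(1\le j\le J),\qquad\tau_0=m-\sum_{j=1}^J\tau_j.$$

Then $\tau_0\ge m/2$, $\tau_{j-1}\le K^2\tau_j$ and $\tau_J=1$. Let $m_0=0$ and $m_{j+1}=m_j+\tau_j$. Define

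$$\Omega_j=\Omega\big((J+2-j)\ell\big)\quad(0\le j\le J+1),\qquad G=\big((J+2)\ell\big)^{d/2}D\delta.$$

We construct points $y^{(j)}\in Y$, beginning with $y^{(0)}=z^0$. In phase $j$, replace $f_i$ for each $i\notin\Omega_j$ by the indicator function of the point $y_i^{(j)}$. Run (3) for this modified problem for $\tau_j$ steps, starting from the point that equals $z^{m_j}$ on $\Omega_j$ and $y^{(j)}$ elsewhere. Call the result $y^{(j+1)}$. By Lemma 5,

$$\|z^{m_{j+1}}-y^{(j+1)}\|_{\Omega_{j+1}}\le CG\tau_j,\qquad0\le j\le J. \tag{12}$$

At any point that agrees with $y^{(j)}$ outside $\Omega_j$, the residual of the modified problem equals $V$ on $\Omega_j$ and zero elsewhere. Put $E_{j+1}=\|V(y^{(j+1)})\|_{\Omega_j}$. The first inequality of Lemma 2 and Lemma 4(iii) give

$$E_1\le CD\sqrt{\#\Omega_0}\,/m\le CG.$$

For $1\le j\le J$ we apply the second inequality of Lemma 2 to the modified problem, with $y=y^{(j)}$. Together with (12) it gives

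$$E_{j+1}\le C\big(E_j+G\tau_{j-1}/\tau_j\big)\le C(E_j+K^2G).$$

Thus $E_{J+1}\le C^{J+1}K^2G$.

The scenario $i_0$ and all scenarios linked to it lie in $\Omega_{J+1}$. Using (12) with $j=J$, we obtain

$$|v_{i_0}^m|\le E_{J+1}+2\|z^m-y^{(J+1)}\|_{\Omega_{J+1}}\le C^{J+1}K^2G.$$

Since $J\le\sqrt{\ln m}$ and $i_0$ was arbitrary, assertion iii follows. ∎

Assertion i is a standard consequence of nonexpansiveness and is included for completeness. The range of $\alpha$ cannot include 1: with that step-size, two scenarios with zero costs and a common feasible set exchange their starting values forever.

## 5. WORST-CASE LINEAR PROGRAMS

In the examples below, many scenarios drift slowly for a long time. A sequence of inequality constraints then becomes active and passes the motion to fewer and fewer variables, which move faster and faster.

We take $T\ge3$ and describe the functions $f_i$ directly. Conversion to the usual staircase form is left to the end. All objects depend on $m\to\infty$. The quantities $M,n,n',R$ are fixed powers of $m$, and we ignore rounding, which affects only constants. Constants may depend on these powers, but not on $m$.

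A *wire* is one scalar coordinate of a stage $t\le d$, restricted to one stage-$t$ bundle. Its *nodes*, one per scenario, form a cycle under the links. Each wire has a *gain* $\lambda>0$. We measure its values in units of $\lambda$ and give each of its nodes the *mass* $\mu=\lambda^2$. Unused coordinates are fixed at zero.

A *network* consists of wires and constraints of two kinds, each joining two nodes of the same scenario:

- a *weld* $u_a=u_b$;
- a *push* $u_b\ge u_a-\kappa$ from $a$ to $b$, with threshold $\kappa\ge0$.

Some wires are *drivers* and have the cost $-\mu u_j$ at each node $j$. The others have no cost. Let $\chi$ be the indicator vector of the driver nodes. In all our networks $\chi$ is feasible.

We start at $z^0=0$. In the chosen units, (3) reads $u^k=\Pi(Wz^k+\chi)$, where $\Pi$ is the mass-weighted Euclidean projection on the feasible polyhedron. The optimality conditions are

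$$\mu_j(v^k+Lz^k-\chi)_j=\text{total constraint force at }j. \tag{13}$$

A weld exerts opposite forces on its two nodes. A push with multiplier $\phi\ge0$ exerts $\phi$ at $b$ and $-\phi$ at $a$.

The map $\Pi$ is continuous and piecewise affine. Each of its linear parts takes mass-weighted averages over the blocks of a partition of the nodes. Thus $\Pi(y)-\Pi(y')=H(y-y')$, where $H$ is a convex combination of such averaging matrices. It follows that $\Pi$, like $W$, is nonexpansive in the norm $\|y\|_1=\sum_j\mu_j|y_j|$ (compare Crandall and Tartar 1980). Moreover, $v^0=\chi$ and (11) give, by induction,

$$0\le v^k\le1,\qquad u^{k+1}\ge u^k. \tag{14}$$

At an unconstrained node, (13) shows that $|(Lz^k)_j|\le1$. Hence, on a path of $n$ links of a wire whose interior nodes are unconstrained,

$$z^k\text{ differs from the linear interpolation of its end values by at most }n^2. \tag{15}$$

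A *source of type $(M,n)$* is a network with a node $a$ (the *outlet*), a set of nodes whose total mass is of order $M$ (the *core*), and an interval of iterations $I\subseteq[0,m]$ (the *window*) with $|I|/n^2\to\infty$. We call it *loaded* if it is enlarged so that the only new constraint on its nodes is one push from $a$, and its iterates are unchanged through the first iteration of $I$. The multiplier of that push is $\phi^k$, with $\phi^k=0$ in the unloaded case. We require two properties:

(S1) In the unloaded source, $z_a$ increases by at least $c|I|$ during $I$.

(S2) Loaded or not, $|z_j^k-z_a^k|\le Cn^2(1+\phi^k/M)$ for all core nodes $j$ and all $k\in I$.

Bars will denote the iterates of the unloaded source.

**Lemma 6.** *For a source of type $(M,n)$ there are constants $K,\eta,c>0$ and an interval $I'=[k_0,k_1]\subseteq I$ of length $\sigma=Kn^2$ with the following property. Take $R$ disjoint copies of the source, with outlets $a_1,\dots,a_R$. Take a load consisting of new wires without costs, possibly welded to each other, and attach nodes $b_h$ of the load by the pushes*

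$$u_{b_h}\ge u_{a_h}-\bar u_a^{k_0},\qquad h=1,\dots,R.$$

*Then $u^k=z^k=0$ on the load for $k\le k_0$. If*

$$\sum_{j\in\mathrm{load}}\mu_jv_j^k\le\eta RM\quad\text{for all }k\in I', \tag{16}$$

*then $z_{b_h}^{k_1}\ge c\sigma$ for some $h$.*

**Proof.** Cover $I$ by at most $2|I|/\sigma$ subintervals of length $\sigma$. By (S1), on one of them $\bar z_a$ increases by at least $c_0\sigma$, with $c_0$ independent of $K$. Let this be $I'$. By (14), for $k\le k_0$ the unloaded iterates, together with zero on the load, satisfy the new constraints. They are therefore the actual iterates.

Summing (13) over the load shows that the left side of (16) equals $\sum_h\phi_h^k$. Hence some copy $h$ satisfies

$$\phi_h^{k_1}+\frac1\sigma\sum_{k_0\le k<k_1}\phi_h^k\le2\eta M.$$

On this copy, the new push acts as a subtraction of $\phi_h^k/\mu_a$ from the argument of the copy's own projection at node $a$. Nonexpansiveness in $\|\cdot\|_1$ gives $\|z^{k_1}-\bar z^{k_1}\|_1\le2\eta M\sigma$ on the copy.

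Some core node $j$ thus has $|z_j^{k_1}-\bar z_j^{k_1}|\le C\eta\sigma$. Taking $\eta\le1$ and applying (S2) to both trajectories, we get

$$z_{a_h}^{k_1}\ge\bar z_a^{k_1}-C\eta\sigma-Cn^2.$$

The push and (14) now imply

$$z_{b_h}^{k_1}\ge z_{a_h}^{k_1}-\bar z_a^{k_0}-2\ge c_0\sigma-C\eta\sigma-Cn^2-2.$$

It suffices to take $\eta$ small and $K$ large. ∎

Our loads will be combs. Their proportions reflect the fact that a random walk on a comb with long teeth advances about $k^{1/4}$ teeth in $k$ steps (Weiss and Havlin 1986). Let $B$ be a stage-$t$ bundle with $t<d$. We use two arrangements.

- In *gathering*, $R$ copies of a source occupy consecutive children of $B$. They use only stages after $t$ and have their outlets in the first scenarios of these children.
- In *focusing*, $R=1$ and the source lives on $B$ itself.

In both cases $B$ is to have, immediately to the left of the leftmost outlet, $\sqrt{n'}$ children with $n'$ scenarios each. We call these children *teeth*.

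The *comb* consists of a new stage-$t$ wire on $B$, its *spine*, and a new stage-$(t+1)$ wire on each tooth. In gathering it also has a new stage-$(t+1)$ wire on each of the $R$ occupied children. Each stage-$(t+1)$ wire of the comb is welded to the spine in its first and last scenarios. All wires of the comb have the same gain $\lambda$.

The nodes $b_h$ are the spine nodes in the scenarios of the old outlets. The new core consists of the stage-$(t+1)$ wires on the teeth. The new outlet is the spine node in the first scenario of the leftmost tooth, or, if we wish, the spine node just to its left.

**Lemma 7.** *Suppose that*

$$n'/n\to0,\qquad Rn\le(n')^{3/2},\qquad RMn^4\le(n')^{3/2}. \tag{17}$$

*Attach a comb as in Lemma 6, with $\lambda^2=\eta'RM/(n')^{3/2}$ and a sufficiently small constant $\eta'>0$. The result is a source of type $(RM,n')$ with window $I'$, and $\lambda\sigma\le C$.*

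**Proof.** The statements about the core mass, the window length and $\lambda\sigma$ follow from the definitions and (17). The estimates below hold for $k\in I'$, whether or not the new outlet is loaded.

At an unconstrained node of the comb, (11) becomes $v^{k+1}=(1-\alpha)v^k+\alpha Wv^k$, and $v^{k_0}=0$ on the comb. Consider a node at distance $s$ from the nearest constrained node of its wire. By (14), its residual is at most the probability that the random walk of Section 4 reaches distance $s$ within $\sigma$ steps. Kolmogorov's inequality bounds this probability by $\min(1,\sigma/s^2)$. The residuals on an unconstrained path therefore sum to at most $C\sqrt\sigma$.

The teeth carry $O((n')^{3/2})$ comb nodes. Outside them there are $O(R)$ constrained comb nodes and $O(R)$ unconstrained paths. Consequently,

$$\sum_{j\in\mathrm{comb}}\mu_jv_j^k\le C\lambda^2\big((n')^{3/2}+R\sqrt\sigma\big)\le C\lambda^2(n')^{3/2}, \tag{18}$$

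with $C$ independent of $\eta'$. For small $\eta'$ this gives (16).

Now take a comb link whose ends satisfy $z_j^k>z_{j'}^k$, and sum (13) over the comb nodes at which $z^k\ge z_j^k$. Weld forces cancel, since welded nodes have equal values. Using $v^k\ge0$, we obtain

$$\frac{\lambda^2}2(z_j^k-z_{j'}^k)\le\sum_h\phi_h^k=\sum_{l\in\mathrm{comb}}\mu_lv_l^k+\phi^k,$$

where $\phi^k$ is the multiplier at the new outlet. By (18), the difference across any comb link is at most $C(n')^{3/2}(1+\phi^k/(RM))$.

Any two constrained comb nodes are joined through welds and $O(R+\sqrt{n'})$ links: cross each child by the closing link of its wire, and pass to the next child along the spine. By (17), $R\le\sqrt{n'}$. The values at two constrained nodes therefore differ by at most

$$C(n')^2\big(1+\phi^k/(RM)\big).$$

Together with (15), this proves (S2). With $\phi^k=0$, it transfers the conclusion of Lemma 6 from $b_h$ to the new outlet, because $(n')^2/\sigma\to0$. This proves (S1). ∎

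**Theorem 2.** *Let $0<\alpha<1$ and $r,D>0$. Let $\gamma=1$ if $T=2$, and let $\gamma>\gamma_T$ if $T\ge3$. There is $c>0$, depending only on $\alpha,T,\gamma$, with the following property. For every $m\ge1$ there is a feasible $T$-stage stochastic linear program satisfying the assumptions of Section 1 for which Algorithm 1, with zero multipliers and a suitable starting point, gives*

$$\max_{i,\ t\le d}|x_i^k(t)-\tilde x_i^k(t)|\ge cD\,m^{-\gamma}\qquad\text{for all }k\le m.$$

*The number of variables per scenario is bounded independently of $m$.*

**Proof.** Variables and costs can be rescaled, so it suffices to construct examples of diameter at most $C$. A lone driver of gain $1/m$ has $z^k=\alpha k$ and $v^k=1$. In the original units its residual is $1/m$, and its values stay in $[0,2]$ for $k\le m$. This settles $T=2$. For $T\ge3$ we proceed in four steps.

*Concentration.* Fix a small $\beta>0$. Take a driver of gain $1/m$ on a stage-$d$ bundle of $n=m^{1/2-\beta}$ scenarios. Let its first node be the outlet, the whole wire the core, and $[0,m]$ the window. By (15), this is a source of type $(M,n)$ with $M=n/m^2$ and $Mn^3=m^{-4\beta}$.

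For $t=d-1,\dots,1$, suppose that we have a source on a stage-$(t+1)$ bundle, with its outlet in the first scenario and with $Mn^3$ equal to $m^{-4\beta}$ or $1$. Gather copies of it with

$$n'=n^{1-\beta},\qquad R=(n')^{3/2}/n.$$

Conditions (17) hold. Rename the new type $(M,n)$. It satisfies $Mn^{5/2}\le m^{-\zeta}$ for some $\zeta>0$, and $n>M^{-1/3}$ if $\beta$ is small. As long as $n>M^{-1/3}$, focus with

$$n'=\max\{(Mn^4)^{2/3},\,M^{-1/3}\}.$$

Again (17) holds, since $Mn^4\ge n$ and $(Mn^4)^{2/3}\le nm^{-2\zeta/3}$. After a bounded number of such operations we reach $n=M^{-1/3}$, as required at the next level.

After the level $t=1$, focus once more with $n'=M^{-1/4}$, which also satisfies (17). Place the outlet just to the left of the last teeth, in a child with two scenarios. As a final load, attach one stage-2 wire on this child, with squared gain $\eta M/2$. Condition (16) follows from (14), and the gain times $\sigma$ is bounded. By Lemma 6, a node of this wire has $v^k\ge c$ at some iteration $k^*\le m$ of the final window. In the original units its residual is at least $c\sqrt M$.

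All bundle sizes depend only on $m$, $\beta$ and $T$. The complete tree can therefore be fixed before the thresholds are chosen. For $t>1$ the teeth added last are the leftmost children of their bundle, so the outlets are placed as required.

As $\beta\to0$, the initial exponent of $M$ tends to $-3/2$. Each of the $T-2$ gatherings multiplies it by a factor tending to $5/6$. For small $\beta$ the final value thus satisfies $\sqrt M\ge m^{-\gamma}$.

*Timing and bounds.* Raising the thresholds of the pushes from drivers by $\alpha s$ delays the whole process by $s$ iterations. We may therefore arrange that $k^*=m$.

The windows are nested, so through iteration $m$ each load has moved for at most its own $\sigma$ iterations. By (14), its values in the original units lie between $0$ and $\lambda(\sigma+1)\le C$. The drivers stay in $[0,2]$. Restricting all coordinates to $[0,C]$ changes none of these iterates. Each scenario meets a bounded number of wires, so the diameters are bounded.

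*All iterations up to $m$.* For every $k\le m$ we now have an example with residual at least $c(k+1)^{-\gamma}$ at iteration $k$. For bounded $k$, a lone stage-$d$ driver serves.

The construction permits extra children at both ends of the stage-1 bundle, over which the spines run without constraints. In the $k$th example, add $k+1$ such scenarios at each end. Residuals spread along a wire by at most one link per iteration. The stage-1 coordinates of the first and last scenarios are thus zero through iteration $k$, and we fix them at zero.

Place these examples side by side in a single stage-1 bundle. Only links between variables fixed at zero are altered, so all trajectories are preserved.

*Staircase form.* In the usual formulation, variables are nonnegative, equations connect consecutive stages only, and stage-$t$ data agree within each stage-$t$ bundle. To obtain this form, let each $x(t)$ with $t\le d$ also carry copies of all earlier coordinates, multiplied by a small $\vartheta>0$. Impose all scenario constraints at stage $T$, with slack variables. Use equal probabilities. The only costs needed are those of the drivers, and they are constant on stage-$d$ bundles. Different bundles can be distinguished by the costs of a variable fixed at zero.

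The copies add only $\vartheta^2$ times a convex quadratic to each subproblem. As $\vartheta\to0$, the iterates through iteration $m$ therefore converge to those constructed above. A sufficiently small $\vartheta$ preserves the bounds on the residuals and the diameters up to a factor of 2. The program is feasible, since all decisions before stage $T$ may be set to zero. ∎

Theorems 1 and 2 together give the iteration count.

**Corollary 1.** *Fix $T$ and $0<\alpha<1$. Let $N$ be the largest number of iterations that Algorithm 1 can take on problems satisfying the assumptions of Section 1. As $D/\epsilon\to\infty$,*

$$N=\Theta(D/\epsilon)\quad\text{if }T=2,\qquad N=(D/\epsilon)^{\frac43(6/5)^{T-2}+o(1)}\quad\text{if }T\ge3.$$

## 6. CONCLUSIONS

For fixed multipliers, the number of DQA iterations can be bounded in terms of the step-size, the horizon and the ratio $D/\epsilon$ alone. Adding scenarios cannot increase it indefinitely. Adding stages has a definite price in the worst case: each stage after the third multiplies the exponent by $6/5$.

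The results concern exact subproblem solutions, one scenario per subproblem, and the cyclic siblings of the original method. They do not count multiplier updates. The examples of Section 5 use trees that grow with $m$, and on a fixed tree the bound $CD\sqrt S/m$ of Lemma 2 is eventually the better one. For $T\ge3$ we have determined the exponent, but not the subpolynomial factor or the dependence of the constants on $T$.
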